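# Convex Relaxations for Streaming PCA Have an Implicit Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix stochastic gradient (MSG) is projected SGD on a convex relaxation of principal component analysis (PCA). Given an eigengap, a warm start and large mini-batches, its iterates are known to remain rank-$k$ projections. We ask which solution MSG selects when the gap is zero or tiny. We show that it behaves like an interior-point method: sampling noise and the Euclidean projection together create a barrier on the optimal face. We prove a non-asymptotic, dimension-free bound on the distance between MSG and an explicit barrier method, and we deduce a limit law for the last iterate. For Gaussian data with a tie at $k$, this law is a fixed-trace Jacobi ensemble that depends on neither the initialization, the step sizes, nor the batch sizes. For $k=1$ it is a normalized Wishart law with $1+\operatorname{Tr}(C)/\lambda_1(C)$ degrees of freedom.

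## 1 Introduction

In streaming PCA we observe i.i.d. vectors $x\in\mathbb R^d$ with second moment $C=\mathbb E[xx^\top]$, and we seek a $k$-dimensional subspace of largest variance. The standard convex relaxation is

$$
\text{maximize }\ \langle P,C\rangle\quad\text{over}\quad \mathcal P_k=\{P:\ 0\preceq P\preceq I,\ \operatorname{Tr}P=k\}. \tag{1}
$$

MSG (Arora et al., 2013) solves it by iterating

$$
P_{t+1}=\Pi(P_t+\eta_tC_t). \tag{2}
$$

Here $C_t$ is the average of $xx^\top$ over a fresh batch of $n_t\ge1$ samples, and $\Pi$ is the Frobenius projection onto $\mathcal P_k$.

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $C$, and let $\Delta=\lambda_k-\lambda_{k+1}$. Arora & Marinov (2019) show that a warm start and batches of size polynomial in $k/\Delta$ keep every iterate a rank-$k$ projection, with high probability. In that regime MSG never uses the extra points that the relaxation provides.

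When $\Delta=0$, the maximizers of Problem 1 form a whole face of $\mathcal P_k$. If $\lambda=\lambda_k$ has multiplicity $m$, they are the feasible matrices $\operatorname{diag}(I,Z,0)$, where $Z$ is an $m\times m$ block. *Which of them does MSG choose?* Bounds on the objective cannot tell us. One might expect MSG to stay among the projections, or to diffuse over the face without preference.

Neither is the case. Suppose the data are Gaussian. Let $\tau_+$ and $\tau_-$ be the sums of the eigenvalues above and below $\lambda>0$, and suppose they are not both zero. We prove that $Z$ converges in law to the density proportional to

$$
\det(Z)^{\tau_-/(2\lambda)}\,\det(I-Z)^{\tau_+/(2\lambda)} . \tag{3}
$$

This holds from every start, whenever $\eta_t\to0$ and $\sum_t\eta_t^2/n_t=\infty$. Variance outside the tied eigenspace therefore acts as a log-determinant barrier, and mini-batching does not weaken it.

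Formula (3) comes from a result about trajectories, which also covers non-Gaussian data and near-ties. The multipliers of the projection satisfy exact complementary slackness in $\mathbb R^d$. We show that, once restricted to the tied eigenspace and summed over time, they satisfy the *perturbed* slackness equations of interior-point methods. The barrier parameter is $\eta_t/n_t$, and the weights are fourth moments of the data.

## 2 Related Work

The relaxation goes back to Warmuth & Kuzmin (2008). Arora et al. (2013) introduced MSG and bounded its suboptimality without a gap, and Mianjy & Arora (2018) obtained faster rates by explicit regularization. Rank guarantees for the iterates (Garber, 2018, 2020; Arora & Marinov, 2019; Garber & Fisher, 2022) rest on a spectral gap. Gap-free analyses of Oja's algorithm (Allen-Zhu & Li, 2017; Gu et al., 2026) control the mass placed on clearly suboptimal directions. None of these works locates the iterate within a tied eigenspace. For batch PCA on Gaussian data the answer is classical: the sample eigenvectors are asymptotically uniform in that eigenspace (Anderson, 1963).

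Limit laws for projected SGD are known around isolated solutions (Davis et al., 2024). For non-isolated solutions, the closest work is that of Li et al. (2022), who build on Katzenberger (1991) and Blanc et al. (2020). They show that noise normal to a manifold of minimizers produces a drift along it over $\eta^{-2}$ steps. For isotropic noise, that drift descends the log pseudo-determinant of the Hessian. We take this picture and its time scale from them. Their theorem concerns smooth unconstrained losses and gives weak convergence over bounded intervals of rescaled time. Here the loss is linear, the effect comes entirely from a nonsmooth projection, and the optimal set has a boundary where the drift is singular. Our argument is different, and it gives a rate that is uniform in time.

The equation $XS+SX=2\mu W$ defines the weighted central paths associated with Alizadeh et al. (1998). Their existence and limiting behavior were studied by Monteiro & Pang (1998) and Lu & Monteiro (2007). We need a quantitative form of their uniqueness, which we prove directly. To our knowledge, these paths have not previously been connected to projected SGD.

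Finally, projected gradient steps with injected isotropic Gaussian noise sample from a Gibbs law (Bubeck et al., 2018). The noise in MSG is neither isotropic nor Gaussian. After reducing MSG to a barrier method, we identify the limit by adapting the Wasserstein arguments of Durmus et al. (2019) and Bernton (2018).

## 3 Notation

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\{A,B\}=AB+BA$. The traceless part of an $m\times m$ matrix is $A^\circ=A-(\operatorname{Tr}A/m)I$.

We assume $\mathbb E\|x\|^8\le1$, which any distribution with eight moments satisfies after rescaling. The sequences $\eta_t>0$ and $n_t$ are deterministic, and $P_1\in\mathcal P_k$ is independent of the stream. Put

$$\mu_t=\eta_t/n_t,\qquad \delta_t=\eta_t/\sqrt{n_t}.$$

A *cluster* is a set of indices $p+1,\dots,p+m$ with $0\le p<k<p+m\le d$. We work in an eigenbasis of $C$ and split $x=(x_+,x_0,x_-)$ into the coordinates before, in and after the cluster. Matrix blocks are indexed in the same way, and an outer block may be empty.

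Let $\lambda$ be the mean eigenvalue in the cluster, and let $H=C_{00}-\lambda I$. Let $g\in(0,1]$ satisfy $C_{++}\succeq(\lambda+g)I$ and $C_{--}\preceq(\lambda-g)I$. With $r=k-p$, define

$$\mathcal F=\{Z\in\mathbb R^{m\times m}:0\preceq Z\preceq I,\ \operatorname{Tr}Z=r\},\qquad \iota(Z)=\operatorname{diag}(I_p,Z,0),\qquad \bar Z=\tfrac rmI .$$

For an exact tie, $H=0$ and $\iota(\mathcal F)$ is the optimal face. We write $M_t=(P_t)_{00}$. The fourth moments that matter are

$$K_\pm=\mathbb E\big[\|x_\pm\|^2x_0x_0^\top\big],\qquad \Sigma=\operatorname{Cov}\big((x_0x_0^\top)^\circ\big),\qquad \kappa=\tfrac14\big(\lambda_{\min}(K_-)+\lambda_{\min}(K_+)\big).$$

Here $\Sigma$ is an operator on traceless symmetric matrices. Note that $\operatorname{Tr}(K_-+K_+)\le1$, so $\kappa\le1$.

## 4 Algorithm and Main Results

### 4.1 The barrier method that MSG follows

For $h>0$ and a symmetric $m\times m$ matrix $W$, the *barrier step* $J_h(W)$ is the unique $Z\in\mathcal F$ for which there are $S_\pm\succeq0$ and $s\in\mathbb R$ with

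$$
Z=W-sI+S_--S_+,\qquad \{Z,S_-\}=hK_-,\qquad \{I-Z,S_+\}=hK_+ . \tag{4}
$$

Lemma A.1 shows that it is well defined. When $K_\pm=0$ it is the projection onto $\mathcal F$. When $K_\pm$ are multiples of $I$, it is the proximal map of a log-determinant barrier.

---
**Algorithm 1** Barrier method on the cluster

**Input:** $Z_0\in\mathcal F$, epoch boundaries $t_0<\dots<t_L$, and the batches used by MSG

1. **for** $j=0,\dots,L-1$ **do**
2. $\quad h_j\leftarrow\sum_{t_j\le t<t_{j+1}}\delta_t^2$
3. $\quad G_j\leftarrow\sum_{t_j\le t<t_{j+1}}\eta_t(C_t)_{00}$
4. $\quad Z_{j+1}\leftarrow J_{h_j}(Z_j+G_j)$
5. **end for**

---

Algorithm 1 reads only $m$ coordinates of each sample. The other $d-m$ enter only through $K_\pm$.

**Theorem 4.1.** *Let $\kappa>0$, $\zeta\ge0$ and $0<\epsilon\le h\le1$. Suppose that for all $t<t_L$,*

$$\eta_t\le\epsilon,\qquad \mu_t\le\epsilon g,\qquad \|H\|_F\le\zeta\mu_t .$$

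*Suppose also that $\sum_{t<t_0}\eta_t\ge(2/g)\log(2k/\epsilon)$ and that every $h_j\in[h,2h]$. Then for $0\le j\le L$,*

$$
\mathbb E\|P_{t_j}-\iota(Z_j)\|_F^2\le\frac{\mathbb E\|M_{t_0}-Z_0\|_F^2}{(1+2\kappa h)^j}+\frac c\kappa\Big(h^{1/4}+\sqrt{\epsilon/h}\Big),
$$

*where $c$ depends only on $m$ and $\zeta$.*

With $h=\epsilon^{2/3}$, the second term is $O(\epsilon^{1/6}/\kappa)$. It involves neither the dimension nor the length of the run. No warm start is needed, and $n_t=1$ is allowed.

### 4.2 The law of the last iterate

For a traceless symmetric $\Gamma$, the *weighted center* $Z^*(\Gamma)$ is the point $Z\in\mathcal F$ for which there are $S_\pm\succeq0$ and $s\in\mathbb R$ with

$$
\Gamma-sI+S_--S_+=0,\qquad\{Z,S_-\}=K_-,\qquad\{I-Z,S_+\}=K_+ . \tag{5}
$$

It exists and is unique when $\kappa>0$. The curve $\mu\mapsto Z^*(H/\mu)$ is the weighted central path for maximizing $\langle H,Z\rangle$ over $\mathcal F$.

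To include near-ties, we consider a sequence of runs with $k,p,m$ fixed. The distribution, the dimension, the start, the schedules and the horizon $T$ may all vary along the sequence.

**Theorem 4.2.** *Suppose that along a sequence of runs,*

$$
\max_{t<T}\eta_t\to0,\qquad\max_{t<T}\frac{\mu_t}g\to0,\qquad\max_{t<T}\Big\|\frac H{\mu_t}-\Gamma\Big\|_F\to0,\qquad\sum_{t<T}\delta_t^2\to\infty. \tag{6}
$$

*Suppose that $K_\pm$ and $\Sigma$ converge, and that their limits, denoted by the same letters, have $\kappa>0$. Then $\mathbb E\operatorname{dist}(P_T,\iota(\mathcal F))^2\to0$, and $M_T$ converges in law to a distribution $\pi$ on $\mathcal F$ that depends only on $r,\Gamma,K_\pm,\Sigma$. A matrix $Z\sim\pi$ satisfies*

$$\mathbb E\|Z-Z^*(\Gamma)\|_F^2\le\frac{\operatorname{Tr}\Sigma}{2\kappa}.$$

*Almost surely, $Z\succ0$ if $K_-\succ0$, and $Z\prec I$ if $K_+\succ0$. In particular, $Z$ is almost surely not a projection.*

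Call the data *elliptical* if $x=C^{1/2}z$, where $z$ has a fixed rotation-invariant law with $\mathbb E[zz^\top]=I$. Put $\theta=\mathbb E[z_1^2z_2^2]$ and $\tau_\pm=\operatorname{Tr}C_{\pm\pm}$. This class includes Gaussian data, for which $\theta=1$, as well as bounded examples.

**Theorem 4.3.** *Suppose that (6) holds, the data are elliptical, and the eigenvalues of $C$ converge. Suppose that in the limit $\lambda>0$ and $\tau_-+\tau_+>0$. Then Theorem 4.2 applies, and the density of $\pi$ with respect to volume on $\mathcal F$ is proportional to*

$$
\exp\Big(\frac{\langle\Gamma,Z\rangle}{\theta\lambda^2}\Big)\det(Z)^{\tau_-/(2\lambda)}\det(I-Z)^{\tau_+/(2\lambda)} .
$$

For a single run on a fixed distribution, we obtain the following.

**Corollary 4.4.** *Let $\lambda_k=\lambda_{k+1}$, take the cluster of all eigenvalues equal to $\lambda_k$, and suppose $\kappa>0$. If $\eta_t\to0$ and $\sum_t\eta_t^2/n_t=\infty$, then $P_t$ converges in law to $\iota(Z)$, where $Z\sim\pi$ with $\Gamma=0$.*

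*For elliptical data, $\pi$ is given by (3). If also $k=1$, then $Z$ has the law of $X/\operatorname{Tr}X$, where $X$ is a standard real $m\times m$ Wishart matrix with $\nu=1+\operatorname{Tr}(C)/\lambda_1$ degrees of freedom.*

Steps of order $t^{-1/2}$ with any fixed batch size, as in the mini-batched MSG of Arora & Marinov (2019), meet these conditions on the schedule.

## 5 Proof sketch

The projection shifts all eigenvalues by a common amount and then clips them to $[0,1]$ (Arora et al., 2013). Collecting the clipped parts gives matrices $N_t,\tilde N_t\succeq0$ with

$$
P_{t+1}=P_t+\eta_tC_t-s_tI+N_t-\tilde N_t,\qquad P_{t+1}N_t=0,\qquad(I-P_{t+1})\tilde N_t=0. \tag{7}
$$

Let $R_j$ and $\tilde R_j$ be the sums of $(N_t)_{00}$ and $(\tilde N_t)_{00}$ over epoch $j$. Summing the middle block of (7) gives the first equation of (4), with $R_j,\tilde R_j$ in place of $S_-,S_+$.

The other two equations come from a balance in the off-diagonal blocks. Let $B_t=(P_t)_{-0}$. At each step, the noise adds $\delta_t^2K_-$ to $B_t^\top B_t$ on average. Since $B_t$ stays small, the projection must remove the same amount. The relation $P_{t+1}N_t=0$ shows that what it removes is $\{M_{t+1},(N_t)_{00}\}$, up to lower-order terms. To make this precise, define the residual

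$$\mathcal E_j=\|\{M_{t_{j+1}},R_j\}-h_jK_-\|_*+\|\{I-M_{t_{j+1}},\tilde R_j\}-h_jK_+\|_* .$$

**Lemma 5.1.** *Under the hypotheses of Theorem 4.1, there are a constant $c=c(m,\zeta)$ and numbers $f_0,\dots,f_L\in[0,c]$ such that*

$$\mathbb E\,\mathcal E_j\le h^{1/4}(f_j-f_{j+1})+c\big(h^{5/4}+\sqrt{\epsilon h}\big).$$

So an epoch of MSG solves (4) approximately. We then need approximate solutions to be close to exact ones. Solving for the slack matrices would require inverting $Z$, and the iterates may be singular. The next inequality has no dependence on conditioning.

**Lemma 5.2.** *Let $0\preceq M,Z\preceq I$ and $R,S\succeq0$, and suppose $K=\{Z,S\}\succeq0$. Then*

$$\langle M-Z,R-S\rangle\le\|\{M,R\}-K\|_*-\tfrac14\lambda_{\min}(K)\|M-Z\|_F^2 .$$

The two lemmas give a contracting recursion, which proves Theorem 4.1 (Appendix A). The central limit theorem then replaces the $G_j$ by Gaussian matrices. For elliptical data the resulting chain is a proximal Langevin algorithm, whose limit we identify in Appendix B.

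## 6 Examples

**Distance from a projection.** For $k=1$ and elliptical data with a tie, Corollary 4.4 gives

$$\lim_{t\to\infty}\mathbb E\operatorname{Tr}(P_t^2)=\frac{\nu+m+1}{\nu m+2}.$$

This uses the independence of $X/\operatorname{Tr}X$ and $\operatorname{Tr}X$, together with the Wishart moments $\mathbb E\operatorname{Tr}(X^2)=m\nu(m+\nu+1)$ and $\mathbb E(\operatorname{Tr}X)^2=m\nu(m\nu+2)$. A projection would give $1$. As the effective rank $\operatorname{Tr}(C)/\lambda_1$ grows, the value tends to $1/m$, so MSG weights the tied directions equally.

**A small gap.** Take Gaussian data with $m=2$ and $\Delta/\mu_t\to\chi$, and put $\tau=\tau_-+\tau_+$. Write

$$Z=\tfrac12\begin{pmatrix}1+u_1&u_2\\u_2&1-u_1\end{pmatrix},\qquad\|u\|\le1 .$$

The limiting density is proportional to $e^{\chi u_1/(2\lambda^2)}(1-\|u\|^2)^{\tau/(2\lambda)}$. Its mode has $u_2=0$ and $u_1/(1-u_1^2)=\chi/(2\lambda\tau)$. The mode is therefore close to the optimal projection only when $\Delta$ is large compared with $\lambda\tau\eta_t/n_t$.

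**Fourth moments break ties.** For $k=1$ and an exact tie, (5) is solved by $S_+=0$, $S_-=sI$ with $s=\operatorname{Tr}(K_-)/2$, and $Z^*=K_-/\operatorname{Tr}K_-$. Hence

$$\mathbb E\Big\|Z-\frac{K_-}{\operatorname{Tr}K_-}\Big\|_F^2\le\frac{2\,\mathbb E\|x_0\|^4}{\lambda_{\min}(K_-)} .$$

For instance, draw $i\in\{1,2\}$ uniformly. Let $x_0=\pm ae_i$ with an independent random sign, and let $x_-$ be uniform on a sphere of squared radius $b_i$. For large $d$, the top eigenvalue is $a^2/2$ and has multiplicity two. The limit of MSG is within mean square distance $4a^2/\min_ib_i$ of $\operatorname{diag}(b_1,b_2)/(b_1+b_2)$. The covariance depends on $b_1,b_2$ only through their sum, yet MSG favors the direction that comes with more noise.

## 7 Discussion

When the eigengap is of order $\eta_t/n_t$ or smaller, MSG fluctuates around a weighted central path of the relaxation. This complements the regime of Arora & Marinov (2019), in which it stays on the rank-$k$ projections.

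**Which spectra are covered.** Fix $d$, and consider runs with constant $\eta$ and $n$, where $\eta\to0$ and $T\eta^2/n\to\infty$. Along a subsequence, each ratio $(\lambda_j-\lambda_k)n/\eta$ converges in $[-\infty,\infty]$. If the limit is finite for $j=k+1$, then the indices with finite limits form a cluster satisfying (6). Otherwise $\Delta n/\eta\to\infty$, and the proof of Lemma A.3 with an empty middle block shows that $P_T$ approaches the optimal projection. So the cluster hypothesis is no restriction in this limit. The substantive assumption is $\kappa>0$. It fails, for example, if every sample lies on a coordinate axis, in which case $K_\pm=0$.

**The divergence condition is needed.** If $H=0$ and $P_1$ is optimal, Lemma A.2 with $Q=P_1$ gives $\mathbb E\|P_T-P_1\|_F^2\le\sum_{t<T}\delta_t^2$. When the full series is small, MSG remembers its start forever.

**What remains open.** We do not claim that the exponent $1/6$ is sharp, and we have not optimized the dependence on $m$ and $\zeta$. Our results do not cover steps that stay bounded away from zero while the batches grow, or batch sizes chosen from the data.

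---

# Supplementary Material

Throughout, $c$ and $\lesssim$ hide constants that depend only on $m$ and $\zeta$. For a real random variable $U$, we write $|U|_2=(\mathbb EU^2)^{1/2}$. We often use that $\|M-Z\|_F\le\sqrt m$ whenever $0\preceq M,Z\preceq I_m$.

## A Proofs for the comparison with the barrier method

### A.1 Stability of the barrier step

For $Z\succ0$, the map $\mathcal L_Z(X)=\{Z,X\}$ has the inverse $\mathcal L_Z^{-1}(A)=\int_0^\infty e^{-uZ}Ae^{-uZ}\,du$. This inverse preserves positive semidefiniteness.

*Proof of Lemma 5.2.* Replacing $Z$ by $(Z+aI)/(1+a)$ replaces $K$ by $(K+2aS)/(1+a)\succeq0$. Both sides of the claim are continuous as $a\downarrow0$, so we may assume $Z\succ0$. Put

$$A=M-Z,\qquad X=\mathcal L_Z^{-1}(A)=\mathcal L_Z^{-1}(M)-\tfrac12I,\qquad Y=X(I+X)^{-1}.$$

Since $X\succeq-\frac12I$, we have $\|Y\|\le1$. Using $\{Z,X\}=A$,

$$
\begin{aligned}
(I+X)\big(\{M,Y\}-A\big)(I+X)&=\{M,X\}+2XMX-A-\{A,X\}-XAX\\
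&=X(M+Z)X\succeq0 .
\end{aligned}
$$

Thus $A\preceq\{M,Y\}$, and so

$$\langle A,R\rangle\le\langle Y,\{M,R\}\rangle\le\langle Y,K\rangle+\|\{M,R\}-K\|_* .$$

Also $\langle A,S\rangle=\langle X,K\rangle$. Now $X-Y=\phi(X)\succeq0$ with $\phi(u)=u^2/(1+u)$. Subtracting,

$$\langle A,R-S\rangle\le\|\{M,R\}-K\|_*-\lambda_{\min}(K)\operatorname{Tr}\phi(X).$$

It remains to show that $\|A\|_F^2\le4\operatorname{Tr}\phi(X)$. Work in an eigenbasis of $X$, with eigenvalues $u_i$, and let $u_{ij}=(u_i+u_j)/2$. Then

$$A_{ij}=2u_{ij}Z_{ij},\qquad (M+Z)_{ij}=2(1+u_{ij})Z_{ij}.$$

It follows that $Z_{ij}(M+Z)_{ij}\ge0$ and $A_{ij}^2=2\phi(u_{ij})Z_{ij}(M+Z)_{ij}$. Since $\phi$ is convex on $(-1,\infty)$,

$$\|A\|_F^2\le\sum_{i,j}\big(\phi(u_i)+\phi(u_j)\big)Z_{ij}(M+Z)_{ij}=2\sum_i\phi(u_i)\big(Z(M+Z)\big)_{ii}\le4\operatorname{Tr}\phi(X).\qquad\square$$

**Lemma A.1.** *System (4) has a solution. Its component $Z=J_h(W)$ is unique and depends on $W$ only through $W^\circ$. Moreover:*

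*(a) $J_h(W)$ is jointly continuous in $(W,hK_-,hK_+)$, and is $(1+\kappa h)^{-1}$-Lipschitz in $W$.*

*(b) For every solution and every $Q\in\mathcal F$,*

$$\langle Z-W,Z-Q\rangle+\langle S_-,Q\rangle+\langle S_+,I-Q\rangle\le h/2 .$$

*(c) If $h\le2$ and $W=Q+G$ with $Q\in\mathcal F$, then $\operatorname{Tr}(S_-+S_+)\lesssim\|G^\circ\|_F+\sqrt h$.*

*Proof.* Pair the first equation of (4) with the traceless matrix $Z-Q$. This shows that the left side of (b) equals $\langle S_-,Z\rangle+\langle S_+,I-Z\rangle$. By the other two equations, that is $\frac h2\operatorname{Tr}(K_-+K_+)\le h/2$, which proves (b).

For (c), part (b) gives $\|Z-Q\|_F^2\le\|G^\circ\|_F\|Z-Q\|_F+h/2$, so $\|Z-Q\|_F\le\|G^\circ\|_F+\sqrt h$. Now apply (b) at $\bar Z$. Both $\bar Z$ and $I-\bar Z$ dominate $I/m$, so

$$\tfrac1m\operatorname{Tr}(S_-+S_+)\le h/2+\sqrt m\,\big(2\|G^\circ\|_F+\sqrt h\big).$$

For existence, fix $a>0$ and set

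$$A_-(Z)=h\mathcal L_{Z+aI}^{-1}(K_-),\qquad A_+(Z)=h\mathcal L_{I-Z+aI}^{-1}(K_+).$$

By Brouwer's theorem, some $Z\in\mathcal F$ equals the projection of $W+A_-(Z)-A_+(Z)$ onto $\mathcal F$. Add the multipliers of this projection, as in (7), to $A_\pm$. This gives $S_\pm\succeq A_\pm\succeq0$ that satisfy the first equation of (4), together with

$$\{Z,S_-\}=hK_--2aA_-,\qquad\{I-Z,S_+\}=hK_+-2aA_+ .$$

The proof of (b) still applies. Taking $Q=\bar Z$ bounds $S_\pm$, and hence $A_\pm$ and $s$, uniformly in $a$. Any limit point as $a\downarrow0$ solves (4).

Finally, let $Z$ and $Z'$ solve (4) with data $(W,hK_\pm)$ and $(W',h'K'_\pm)$. Subtract the first equations and pair with $Z'-Z$. Applying Lemma 5.2 to $(Z',Z)$ and to $(I-Z',I-Z)$ gives

$$(1+\kappa h)\|Z'-Z\|_F^2\le\langle(W'-W)^\circ,Z'-Z\rangle+\sum_\pm\|h'K'_\pm-hK_\pm\|_* .$$

This proves uniqueness, the dependence on $W^\circ$ alone, and (a). $\square$

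Scaling $S_\pm$ and $s$ by $h$ shows that $Z$ solves (5) if and only if $Z=J_h(Z+h\Gamma)$. When $\kappa>0$, the contraction principle therefore gives existence and uniqueness of $Z^*(\Gamma)$.

### A.2 Convergence to the face

For the rest of Appendix A, assume the hypotheses of Theorem 4.1.

Write $\eta_tC_t=\eta_tC+\delta_t\xi_t$, where $\xi_t=\sqrt{n_t}(C_t-C)$. The $\xi_t$ are independent and centered, and their covariance does not depend on $n_t$. They satisfy

$$\mathbb E\|\xi_t\|_F^2\le1,\qquad\mathbb E\|\xi_t\|_F^4\le4 .$$

For $n_t=1$, the first bound is immediate, and the second follows from $\|xx^\top-C\|_F^2\le\|x\|^4+1$. A sum of $n$ independent copies of $xx^\top-C$ then has fourth moment at most $4n+3n(n-1)\le4n^2$.

Since $C_t\succeq0$, Weyl's inequalities allow us to choose the shift in (7) with $0\le s_t\le\eta_t\|C_t\|$. The shifted eigenvalues then lie in $[-\eta_t\|C_t\|,\,1+\eta_t\|C_t\|]$. Hence

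$$N_t\tilde N_t=0,\qquad\max(\|N_t\|,\|\tilde N_t\|)\le\eta_t\|C_t\|\le\epsilon+\delta_t\|\xi_t\|_F. \tag{8}$$

Let $Q_t$ be the point of $\iota(\mathcal F)$ nearest to $P_t$. Put $D_t=\|P_t-Q_t\|_F^2\le2k$ and $\beta_t=(\operatorname{Tr}M_t-r)/m$. The middle block contributes at least $m\beta_t^2$ to $D_t$. So for every $Z\in\mathcal F$,

$$\beta_t^2\le D_t,\qquad\|(P_t)_{\pm0}\|_F^2\le D_t,\qquad\|P_t-\iota(Z)\|_F^2\le\|(M_t-Z)^\circ\|_F^2+D_t. \tag{9}$$

**Lemma A.2.** *Let $w_t=\|\xi_t\|_F^2+2\zeta\sqrt m$. If $\|H\|_F\le\zeta\mu_t$, then for every $Q\in\iota(\mathcal F)$,*

$$
\begin{aligned}
&\|P_{t+1}-Q\|_F^2+\tfrac23\eta_tgD_{t+1}+2\langle N_t,Q\rangle+2\langle\tilde N_t,I-Q\rangle\\
&\qquad\le\|P_t-Q\|_F^2+2\delta_t\langle\xi_t,P_t-Q\rangle+\delta_t^2w_t .
\end{aligned}
$$

*Proof.* Write $P=P_{t+1}$ and $\ell=\operatorname{Tr}(I-P_{++})+\operatorname{Tr}P_{--}$. We first show that $D_{t+1}\le3\ell$.

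Each block of $P-Q$ other than the middle one lies in an outer block row or column. These blocks therefore have total squared norm at most

$$2\operatorname{Tr}\big((I-P)^2\big)_{++}+2\operatorname{Tr}(P^2)_{--}\le2\ell.$$

Also $|\operatorname{Tr}P_{00}-r|\le\ell$. Move the eigenvalues of $P_{00}$ in a common direction within $[0,1]$ until they sum to $r$. This change has nuclear norm at most $\ell$ and operator norm at most $1$, so its squared Frobenius norm is at most $\ell$. Hence $D_{t+1}\le3\ell$.

Next, since $\operatorname{Tr}(Q-P)=0$,

$$\langle C,Q-P\rangle=\langle C-\lambda I,Q-P\rangle\ge g\ell-\sqrt m\|H\|_F\ge\tfrac13gD_{t+1}-\zeta\sqrt m\,\mu_t .$$

By (7),

$$P_t-Q+\delta_t\xi_t=(P-Q)+(s_tI-N_t+\tilde N_t-\eta_tC).$$

Take squared norms and discard the square of the last bracket. The claim follows from $\eta_t\mu_t=\delta_t^2$ and the identity

$$\langle s_tI-N_t+\tilde N_t,P-Q\rangle=\langle N_t,Q\rangle+\langle\tilde N_t,I-Q\rangle.\qquad\square$$

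**Lemma A.3.** *For $t_0\le t\le t_L$, we have $|D_t|_2\lesssim\epsilon$.*

*Proof.* Put $u_t=|D_t|_2$. Since $\xi_t$ is centered and independent of $P_t$,

$$\big|D_t+2\delta_t\langle\xi_t,P_t-Q_t\rangle\big|_2^2\le u_t^2+4\delta_t^2u_t\le(u_t+2\delta_t^2)^2 .$$

Lemma A.2 with $Q=Q_t$ gives $(1+\frac23\eta_tg)u_{t+1}\le u_t+c_0\delta_t^2$, where $c_0=4+2\zeta\sqrt m$. Since $\delta_t^2\le\epsilon\eta_tg$,

$$(1+\tfrac23\eta_tg)\big(u_{t+1}-\tfrac32c_0\epsilon\big)\le u_t-\tfrac32c_0\epsilon .$$

Iterate, using $1+\frac23y\ge e^{y/2}$ on $[0,1]$, to get

$$u_t\le\tfrac32c_0\epsilon+2k\exp\Big(-\frac g2\sum_{t'<t}\eta_{t'}\Big).$$

The last term is at most $\epsilon$ for $t\ge t_0$. $\square$

### A.3 One epoch

Fix $j$, and write $b=t_j$ and $e=t_{j+1}$. Sums in this subsection range over $b\le t<e$. Define

$$v_t=\operatorname{Tr}(N_t)_{00}+\operatorname{Tr}(N_t)_{++}+\operatorname{Tr}(\tilde N_t)_{00}+\operatorname{Tr}(\tilde N_t)_{--},\qquad\Lambda=\sum v_t,\qquad V=\sum\delta_t^2w_t,$$

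$$\omega=\max_{b\le t\le e}\|P_t-Q_b\|_F,\qquad\Omega=\omega+\sqrt V+\epsilon,\qquad F_t=\|P_t-\iota(\bar Z)\|_F^2 .$$

Note that $|V|_2\lesssim h$. By (9) and Lemma A.3, $\mathbb EF_t\lesssim1$.

**Lemma A.4.** *We have $|\Lambda|_2\lesssim\sqrt h$ and*

$$\mathbb E[\Omega\Lambda]\le\tfrac m2h^{1/4}\,\mathbb E[F_b-F_e]+ch^{5/4}.$$

*Proof.* Sum Lemma A.2 with $Q=Q_b$ over initial segments of the epoch. This gives

$$\omega^2\le D_b+V+2\max_{b\le t'\le e}\Big|\sum_{b\le t<t'}\delta_t\langle\xi_t,P_t-Q_b\rangle\Big| .$$

By Doob's $L^2$ inequality and Lemma A.3, the finite number $y=|\omega^2|_2$ satisfies $y\le ch+4\sqrt{2hy}$. Hence $|\omega^2|_2\lesssim h$, and so $|\Omega^2|_2\lesssim h$.

Now take $Q=\iota(\bar Z)$, for which $\langle N_t,Q\rangle+\langle\tilde N_t,I-Q\rangle\ge v_t/m$. Summing Lemma A.2 gives

$$\tfrac2m\Lambda\le F_b-F_e+V+2\sum\delta_t\langle\xi_t,P_t-\iota(\bar Z)\rangle .$$

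The last sum is centered and has $L^2$ norm $\lesssim\sqrt h$. Also $|F_b-F_e|\le4\omega(\omega+\sqrt m)$. Therefore

$$|\Lambda|_2\lesssim\sqrt h,\qquad\mathbb E\Lambda\le\tfrac m2\mathbb E[F_b-F_e]+ch .$$

Finally, $\Omega\le h^{1/4}+h^{-1/4}\Omega^2$. By Cauchy–Schwarz,

$$\mathbb E[\Omega\Lambda]\le h^{1/4}\mathbb E\Lambda+h^{-1/4}|\Omega^2|_2|\Lambda|_2,$$

which gives the claim. $\square$

*Proof of Lemma 5.1.* Put

$$B_t=(P_t)_{-0},\qquad \psi_t=(\xi_t)_{-0},\qquad U_t=(N_t-\tilde N_t)_{-0},\qquad \operatorname{sym}(A)=A+A^\top.$$

Since $C_{-0}=0$, we have $\mathbb E[\psi_t^\top\psi_t]=K_-$. The $(-,0)$ block of the update and the middle block of $P_{t+1}N_t=0$ read

$$B_{t+1}-U_t=B_t+\delta_t\psi_t,$$

$$-B_{t+1}^\top(N_t)_{-0}=M_{t+1}(N_t)_{00}+(P_{t+1})_{0+}(N_t)_{+0}.$$

Multiply each side of the first identity on the left by its transpose, and substitute the second identity. We obtain the exact relation

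$$
\{M_{t+1},(N_t)_{00}\}=\delta_t^2\psi_t^\top\psi_t+\big(B_t^\top B_t-B_{t+1}^\top B_{t+1}\big)+\delta_t\operatorname{sym}(B_t^\top\psi_t)-\rho_t, \tag{10}
$$

where

$$\rho_t=\operatorname{sym}\big((P_{t+1})_{0+}(N_t)_{+0}+B_{t+1}^\top(\tilde N_t)_{-0}\big)+U_t^\top U_t .$$

We bound $\rho_t$ first. Off-diagonal blocks of $P_{t+1}$ have Frobenius norm at most $\omega$. The Frobenius norm of a positive semidefinite matrix is at most its trace. Applying this to principal submatrices gives $\|(N_t)_{+0}\|_F+\|(\tilde N_t)_{-0}\|_F\le v_t$. By (8),

$$\|U_t\|_F^2\le\operatorname{Tr}(N_t^2+\tilde N_t^2)_{00}\le(\epsilon+\sqrt V)\,v_t .$$

Hence $\|\rho_t\|_*\le2\Omega v_t$.

Replacing $M_{t+1}$ by $M_e$ on the left of (10) costs at most $4\omega v_t$ in nuclear norm. Summing over the epoch and using (9),

$$
\begin{aligned}
\|\{M_e,R_j\}-h_jK_-\|_*\le{}&6\Omega\Lambda+D_b+D_e\\
&+\Big\|\sum\delta_t^2(\psi_t^\top\psi_t-K_-)\Big\|_*+\Big\|\sum\delta_t\operatorname{sym}(B_t^\top\psi_t)\Big\|_* .
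\end{aligned}
$$

Both sums consist of $m\times m$ martingale differences. Their expected squared Frobenius norms are at most $4\sum\delta_t^4\le8\epsilon^2h$ and $4\sum\delta_t^2\,\mathbb ED_t\lesssim\epsilon h$, respectively. Also $\mathbb E[D_b+D_e]\lesssim\epsilon\le\sqrt{\epsilon h}$. So the left side has expectation at most $6\,\mathbb E[\Omega\Lambda]+c\sqrt{\epsilon h}$.

For the second half of $\mathcal E_j$, replace $P_t$ by $I-P_t$ and $\xi_t$ by $-\xi_t$. Exchange $N_t$ with $\tilde N_t$, and exchange the labels $+$ and $-$. The quantities $v_t$ and $\Omega$ are unchanged, and the same calculation gives the same bound.

Lemma A.4 now proves the claim, with $f_j=6m\,\mathbb EF_{t_j}$. $\square$

### A.4 Putting everything together

*Proof of Theorem 4.1.* Let $A_j=M_{t_j}-Z_j$, and let $S_\pm$ be slack matrices for step $j$ of Algorithm 1. Both methods add the same matrix $G_j$ during epoch $j$. So, up to a multiple of $I$,

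$$A_{j+1}-A_j=(R_j-S_-)-(\tilde R_j-S_+).$$

Pair this with $A_{j+1}^\circ=A_{j+1}-\beta_eI$. Apply Lemma 5.2 to $(M_e,Z_{j+1})$ and to $(I-M_e,I-Z_{j+1})$. Since $h_j\ge h$, we get

$$\tfrac12\|A_{j+1}^\circ\|_F^2-\tfrac12\|A_j^\circ\|_F^2\le\mathcal E_j-\kappa h\|A^\circ_{j+1}\|_F^2+|\beta_e|\big(\Lambda+\operatorname{Tr}(S_-+S_+)\big).$$

We have $G_j^\circ=\sum\eta_tH+\sum\delta_t(\xi_t)_{00}^\circ$, so $\mathbb E\|G_j^\circ\|_F^2\lesssim h$. By Lemmas A.1(c), A.3 and A.4, together with (9) and Cauchy–Schwarz, the last term has expectation $\lesssim\sqrt{\epsilon h}$.

Put $a_j=\mathbb E\|A_j^\circ\|_F^2+2h^{1/4}f_j$. Using Lemma 5.1 and $\kappa f_{j+1}\lesssim1$,

$$(1+2\kappa h)\,a_{j+1}\le a_j+c\big(h^{5/4}+\sqrt{\epsilon h}\big).$$

Iterating gives

$$a_j\le(1+2\kappa h)^{-j}a_0+\frac c{2\kappa}\Big(h^{1/4}+\sqrt{\epsilon/h}\Big).$$

By (9), $\mathbb E\|P_{t_j}-\iota(Z_j)\|_F^2\le a_j+\mathbb ED_{t_j}$. The terms $\mathbb ED_{t_j}$ and $2h^{1/4}f_0$ are both $\lesssim h^{1/4}/\kappa$, which completes the proof. $\square$

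## B Proofs for the limit law

We write $\mathcal W_2$ for the quadratic Wasserstein distance in Frobenius norm. On a compact set, it metrizes weak convergence.

### B.1 Existence and location of the limit

*Proof of Theorem 4.2.* For $h\in(0,1]$, use the limiting data to define the chain

$$Y_{j+1}=J_h\big(Y_j+h\Gamma+\sqrt h\,\Xi_j\big),\qquad\Xi_j\ \text{i.i.d. }\mathcal N(0,\Sigma). \tag{11}$$

By Lemma A.1(a), two copies driven by the same noise contract by a factor $(1+\kappa h)^{-1}$ at each step. So the chain has a unique invariant law $\pi_h$. Started from $Y_0=\bar Z$, it satisfies

$$\mathcal W_2(\operatorname{Law}Y_L,\pi_h)\le\sqrt m\,(1+\kappa h)^{-L}.$$

*Convergence.* Fix $h$ and $L$. In each run put $\epsilon=\max_{t<T}\max(\eta_t,\mu_t/g)$, so that $\epsilon\to0$. Take $\zeta=\|\Gamma\|_F+1$ and $Z_0=\bar Z$. Construct $L$ epochs backwards from $t_L=T$, each as short as possible subject to $h_j\ge h$. Then $h_j\le h+\epsilon^2$.

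Far enough along the sequence, $\sum_{t<t_0}\delta_t^2\ge1$, and therefore

$$g\sum_{t<t_0}\eta_t\ge\frac1\epsilon\ge2\log\frac{2k}\epsilon .$$

So Theorem 4.1 applies, and Lemma A.3 gives $\mathbb ED_T\to0$.

The matrices $G_0^\circ,\dots,G_{L-1}^\circ$ are independent. Their means tend to $h\Gamma$, and their covariances tend to $h\Sigma$. In each epoch, $\sum\delta_t^4\,\mathbb E\|\xi_t\|_F^4\le8\epsilon^2h\to0$. By Lyapunov's central limit theorem, they converge jointly in law to independent copies of $h\Gamma+\sqrt h\,\Xi_0$. The joint continuity in Lemma A.1(a) then shows that $Z_L$ converges in law to $Y_L$.

The matrices $M_T$ lie in a fixed compact set. Let $\pi$ be any subsequential limit of their laws. By Theorem 4.1,

$$\mathcal W_2(\pi,\pi_h)\le\Big(m(1+2\kappa h)^{-L}+\frac c\kappa h^{1/4}\Big)^{1/2}+\sqrt m\,(1+\kappa h)^{-L}.$$

Letting $L\to\infty$ and then $h\to0$ shows that $\pi=\lim_{h\to0}\pi_h$. Thus all subsequential limits agree, are supported on $\mathcal F$, and depend only on $r,\Gamma,K_\pm,\Sigma$.

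*Location.* Start (11) from $\pi_h$, and write $Z^*=Z^*(\Gamma)$. Since $Z^*=J_h(Z^*+h\Gamma)$, Lemma A.1(a) gives

$$(1+\kappa h)^2\,\mathbb E\|Y_1-Z^*\|_F^2\le\mathbb E\|Y_0-Z^*\|_F^2+h\operatorname{Tr}\Sigma .$$

By stationarity, $\mathbb E\|Y_0-Z^*\|_F^2\le\operatorname{Tr}\Sigma/(2\kappa)$. Now let $h\to0$.

*The boundary.* Suppose $K_-\succ0$. The equation $\{Y_1,S_-\}=hK_-$ forces $Y_1\succ0$, and it gives $2\operatorname{Tr}S_-=h\langle K_-,Y_1^{-1}\rangle$. Apply Lemma A.1(b) with $Q=\bar Z$ and $W=Y_0+h\Gamma+\sqrt h\,\Xi_0$:

$$\frac hm\langle K_-,Y_1^{-1}\rangle\le h+\|W-\bar Z\|_F^2-\|Y_1-\bar Z\|_F^2 .$$

In stationarity, the right side has expectation $\lesssim h$. So $\int\operatorname{Tr}(Z^{-1})\,d\pi_h$ is bounded uniformly in $h$. The function $\operatorname{Tr}(Z^{-1})$, set to $+\infty$ at singular $Z$, is lower semicontinuous. It is therefore $\pi$-integrable, and $Z\succ0$ almost surely.

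The case $K_+\succ0$ is symmetric. A projection in $\mathcal F$ has both $0$ and $1$ as eigenvalues, which gives the last claim. $\square$

### B.2 Identifying the limit for elliptical data

We use one published inequality. For a probability measure $\varrho$ on a Euclidean space, let $\mathcal H(\varrho)=\int\varrho\log\varrho$ if $\varrho$ has a density, and $+\infty$ otherwise.

**Lemma B.1** (Durmus et al., 2019, Lemma 5). *Let $\varrho_0$ and $\varrho'$ have finite second moments, with $\mathcal H(\varrho')<\infty$. For $\gamma>0$, let $\varrho=\varrho_0*\mathcal N(0,2\gamma\,\mathrm{Id})$. Then*

$$2\gamma\big(\mathcal H(\varrho)-\mathcal H(\varrho')\big)\le\mathcal W_2^2(\varrho_0,\varrho')-\mathcal W_2^2(\varrho,\varrho').$$

*Proof of Theorem 4.3.* For symmetric $A$ and $B$, rotation invariance gives

$$\mathbb E[(z^\top Az)(z^\top Bz)]=\theta\big(\operatorname{Tr}A\operatorname{Tr}B+2\langle A,B\rangle\big).$$

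By (6), $H\to0$. Put $\sigma^2=\theta\lambda^2$ and $\alpha_\pm=\tau_\pm/(2\lambda)$. The limiting moments are then

$$K_\pm=\theta\lambda\tau_\pm I=2\sigma^2\alpha_\pm I,\qquad\Sigma=2\sigma^2\,\mathrm{Id}.$$

In particular $\kappa>0$, so Theorem 4.2 applies.

We work in the affine Euclidean space of symmetric matrices of trace $r$. On $\mathcal F$ define

$$\Phi(Z)=-\langle\Gamma,Z\rangle/\sigma^2-\alpha_-\log\det Z-\alpha_+\log\det(I-Z),$$

omitting any term with a zero coefficient, and set $\Phi=+\infty$ off $\mathcal F$. This function is lower semicontinuous and bounded below. It is $\alpha$-strongly convex with $\alpha=\alpha_-+\alpha_+>0$. Let $\pi_\Phi\propto e^{-\Phi}$. Since $\Phi e^{-\Phi}$ is bounded and $\mathcal F$ is compact, both $\mathcal H(\pi_\Phi)$ and $\int\Phi\,d\pi_\Phi$ are finite. We must show that $\pi_h\to\pi_\Phi$.

Put $\gamma=h\sigma^2$, and consider the Moreau envelope

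$$\Phi_\gamma(W)=\min_Z\Big\{\Phi(Z)+\frac1{2\gamma}\|Z-W\|_F^2\Big\}.$$

By first-order optimality, the minimizer $Z$ is the projection onto $\mathcal F$ of

$$W+h\Gamma+\gamma\alpha_-Z^{-1}-\gamma\alpha_+(I-Z)^{-1}.$$

Adding the multipliers of this projection to $\gamma\alpha_-Z^{-1}$ and $\gamma\alpha_+(I-Z)^{-1}$ gives slack matrices that satisfy (4). So the minimizer is $J_h(W+h\Gamma)$. By strong convexity, for every $Z'$,

$$2\gamma\Phi_\gamma(W)+(1+\alpha\gamma)\|J_h(W+h\Gamma)-Z'\|_F^2\le2\gamma\Phi(Z')+\|W-Z'\|_F^2 .$$

Let $\varrho=\pi_h*\mathcal N(0,2\gamma\,\mathrm{Id})$. If $W\sim\varrho$, then $J_h(W+h\Gamma)\sim\pi_h$ by invariance. Integrating the last inequality over an optimal coupling of $\varrho$ and $\pi_\Phi$ gives

$$(1+\alpha\gamma)\mathcal W_2^2(\pi_h,\pi_\Phi)\le\mathcal W_2^2(\varrho,\pi_\Phi)+2\gamma\Big(\int\Phi\,d\pi_\Phi-\int\Phi_\gamma\,d\varrho\Big).$$

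Bound $\mathcal W_2^2(\varrho,\pi_\Phi)$ by Lemma B.1. By the definition of $\pi_\Phi$ and the nonnegativity of relative entropy,

$$\mathcal H(\pi_\Phi)+\int\Phi\,d\pi_\Phi=-\log\int e^{-\Phi},\qquad\mathcal H(\varrho)+\int\Phi_\gamma\,d\varrho\ge-\log\int e^{-\Phi_\gamma}.$$

Combining these,

$$\alpha\,\mathcal W_2^2(\pi_h,\pi_\Phi)\le2\log\frac{\int e^{-\Phi_\gamma}}{\int e^{-\Phi}} .$$

As $\gamma\downarrow0$, lower semicontinuity gives $\Phi_\gamma\uparrow\Phi$ pointwise. For $\gamma\le1$ we also have $\Phi_\gamma(W)\ge\min\Phi+\frac12\operatorname{dist}(W,\mathcal F)^2$. By dominated convergence, the right side tends to $0$. Hence $\pi=\lim_{h\to0}\pi_h=\pi_\Phi$. $\square$

*Proof of Corollary 4.4.* Here $H=0$, and $g>0$ is fixed. Choose $t'(T)\to\infty$ slowly enough that $\sum_{t'(T)\le t<T}\delta_t^2\to\infty$. Regard the segment from $t'(T)$ to $T$ as a run. Its starting point is independent of its batches, and these runs satisfy (6) with $\Gamma=0$. Theorem 4.2 gives the first claim.

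For elliptical data, $\kappa=\theta\lambda(\tau_-+\tau_+)/4$. So $\kappa>0$ implies the hypotheses of Theorem 4.3, which gives (3).

If $k=1$, then $\tau_+=0$ and $\tau_-/(2\lambda)=(\nu-m-1)/2$. The Wishart density is proportional to $\det(X)^{(\nu-m-1)/2}e^{-\operatorname{Tr}X/2}$. Substitute $X=uZ$ with $u=\operatorname{Tr}X$. The Jacobian is a constant times a power of $u$. So $Z$ is independent of $u$ and has density proportional to $\det(Z)^{(\nu-m-1)/2}$ on $\mathcal F$, which is (3). $\square$
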